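# GENERIC LIPSCHITZIAN STABILITY OF FRONTIER AND SOLUTION MAPS FOR TWO SMOOTH OBJECTIVES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained Pareto minimization of two supercoercive $C^4$ functions on a Hilbert space, with derivatives bounded on bounded sets. No convexity, weak lower semicontinuity, Palais–Smale, or Fredholm assumption is made. Suppose that the two gradients do not tend to zero together along almost efficient points. We prove that, for an open and dense set of small linear perturbations, the whole frontier is attained, the closure of the efficient set is a finite union of $C^1$ arcs, and the frontier and solution maps are Lipschitz continuous under further smooth, uniformly coercive perturbations. Their coderivatives are computed at all but finitely many efficient points. The condition on the gradients can be dropped if one objective is convex. For three or more objectives the result fails in every infinite-dimensional Hilbert space, even for $C^\infty$ data.

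*Mathematics Subject Classification:* 90C29, 90C31, 49J53, 58E05.

*Key words and phrases:* Parametric multiobjective optimization, Frontier and efficient solution maps, Lipschitzian stability, Coderivatives, Variational principles, Generic properties.

## 1. INTRODUCTION

This paper addresses the *Lipschitzian stability* of multiobjective problems with infinitely many decision variables. Given a Banach space $X$, a Hilbert space $H$, and a cost mapping $f\colon X\times H\to\mathbb R^m$, consider the problems

$$\text{minimize } f(x,y)\ \text{ over } y\in H \tag{1.1}$$

in the sense of global Pareto efficiency. They define the *efficient solution map* $S\colon X\rightrightarrows H$ and the *frontier map* $\mathcal F(x):=f(x,S(x))$.

Huy, Mordukhovich and Yao [11] began the coderivative analysis of these maps, and in [11, Remark 5.5] they set the goal of establishing Lipschitzian stability, with emphasis on infinite dimensions. Their exact formula for the frontier map presupposes the domination property and an upper Lipschitzian selection of $S$. It also omits the zero direction, on which the coderivative criterion for stability depends. Other sensitivity results, such as [1, 2, 4], likewise impose domination, growth, or regularity conditions on the unknown solutions. For nonconvex problems in infinite dimensions, even the existence of these solutions is in doubt.

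We ask whether all such hypotheses can be *produced by a small linear perturbation*. For one objective they can: Stegall's principle [20] gives a minimizer, and in Hilbert spaces quadratic growth can be obtained as well [3, 8]. The vector principles in [10, 17] yield one efficient point, and the parametric principle in [6] lets the perturbation depend on the parameter. Here one perturbation must serve a continuum of efficient points. In finite dimensions, generic Pareto sets and one-parametric programs are described by transversality theory [12, 15, 19, 21]. That theory rests on Sard's theorem, which extends to Fredholm mappings [18] but fails for general smooth functions on Hilbert space [13].

Our answer depends on the number of objectives.

- Let $m=2$, and let the objectives be supercoercive and $C^4$, with derivatives bounded on bounded sets. Under the first-order qualification condition (2.3), an open and dense set of small linear perturbations yields existence, domination, and Lipschitz continuity of $S$ and $\mathcal F$ (Theorem 5.1). The qualification condition is not needed if one objective is convex (Corollary 5.2).
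- Let $m\ge3$ and $\dim H=\infty$. There is a $C^\infty$ problem for which, after every small linear perturbation, part of the frontier is unattained and $S$ is discontinuous (Theorem 6.2).

The main step is Theorem 4.1, where a linear term *creates* compactness and the Fredholm property along the entire efficient set. We apply the Borwein–Preiss principle to an integral of regularized marginal functions and show that degeneracy would make its second differences diverge logarithmically. The regularization is akin to Dudley's device for approximating convex bodies [7], and one estimate for nonnegative $C^4$ functions is of the type used by Fefferman and Phong [9]. The counterexample is related in spirit to the construction in [14].

Section 2 collects preliminaries. Section 3 proves stability and computes coderivatives for a class that we call Morse problems. Sections 4 and 5 show that this class is generic, and Section 6 treats three or more objectives.

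## 2. BASIC DEFINITIONS AND PRELIMINARIES

Let $H\ne\{0\}$ be a real Hilbert space, and order $\mathbb R^m$ componentwise. A point $y$ is *efficient* for $f\colon H\to\mathbb R^m$ if $f(y')\le f(y)$ implies $f(y')=f(y)$. It is *weakly efficient* if the *gap function*

$$\gamma_f(y):=\sup_{y'\in H}\ \min_i\big(f_i(y)-f_i(y')\big)\ge0$$

vanishes at $y$. The corresponding sets are denoted by $S$ and $S_w$. For $v\in H^m$ put $f^v_i:=f_i-\langle v_i,\cdot\rangle$. An operator $A$ is *positive definite* on a subspace if $\langle Ad,d\rangle\ge c\|d\|^2$ there for some $c>0$.

**Definition 2.1. (admissible mappings and families).** A mapping $f\colon H\to\mathbb R^m$ is *admissible* if it is $C^4$, its derivatives up to order four are bounded on bounded sets, and $f_i(y)/\|y\|\to\infty$ as $\|y\|\to\infty$ for all $i$. A $C^2$ mapping $f\colon X\times H\to\mathbb R^m$ is an *admissible family at* $\bar x$ if:

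- $f(\bar x,\cdot)$ is admissible;
- $f(x,\cdot)\to f(\bar x,\cdot)$ uniformly on bounded sets as $x\to\bar x$;
- $\min_if_i(x,y)\to\infty$ as $\|y\|\to\infty$, uniformly for $x$ near $\bar x$.

If $f$ is admissible, then $(v,y)\mapsto f^v(y)$ is an admissible family at every $v$.

Until Section 6 we take $m=2$. Put $a:=(f_1+f_2)/2$ and $b:=(f_1-f_2)/2$, and consider the scalarization

$$\varphi(t,y):=\max\{f_1(y)-t,\ f_2(y)+t\}=a(y)+|b(y)-t|,\qquad t\in\mathbb R.$$

Let $\mu(t)$ be its infimum over $y$ and $M(t)$ its set of minimizers. The definitions give

$$\gamma_f(y)\le\varphi(t,y)-\mu(t),\quad\text{with equality for }t=b(y). \tag{2.1}$$

Hence $S_w=\bigcup_tM(t)$. If $M(t)=\{y\}$, then $y$ is efficient. Wherever $\nabla b\ne0$, define

$$s(y):=\frac{\langle\nabla a(y),\nabla b(y)\rangle}{\|\nabla b(y)\|^2},\qquad A(y):=\nabla^2a(y)-s(y)\nabla^2b(y).$$

Every $y\in S_w$ minimizes $a$ on the level set $\{b=b(y)\}$. If $\nabla b(y)\neq0$, the classical necessary conditions read

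$$\nabla a(y)=s(y)\nabla b(y),\qquad |s(y)|\le1,\qquad \langle A(y)d,d\rangle\ge0\ \text{ for } d\perp\nabla b(y). \tag{2.2}$$

Our *qualification condition* is a uniform version of the rank assumption in [19]:

$$\inf_{y\in H}\big(\gamma_f(y)+\|\nabla f_1(y)\|+\|\nabla f_2(y)\|\big)>0. \tag{2.3}$$

**Lemma 2.2. (almost efficient points).** *Let $f$ be admissible.*

(i) *For $v$ in a bounded set, the sets $\{\gamma_{f^v}\le1\}$ lie in a common ball. Moreover, $\gamma_{f^v}\to\gamma_f$ uniformly on bounded sets as $v\to0$.*

(ii) *If $\gamma_f(y_k)\to0$, then $\nabla a(y_k)-s_k\nabla b(y_k)\to0$ for some $s_k\in[-1,1]$.*

(iii) *Condition (2.3) is equivalent to $\inf(\gamma_f+\|\nabla b\|)>0$. The set of $v$ for which $f^v$ satisfies it is open.*

*Proof.* Taking $y'=0$ in the definition of the gap gives the first claim of (i). For the second, note that only points with $f^v(y')\le f^v(y)$ matter in the supremum, and these stay bounded.

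For (ii), let $p_k$ be the element of least norm in the segment $[\nabla f_1(y_k),\nabla f_2(y_k)]$. Then $\langle\nabla f_i(y_k),p_k\rangle\ge\|p_k\|^2$. For a small fixed $\alpha>0$, the choice $y'=y_k-\alpha p_k$ gives $\gamma_f(y_k)\ge\alpha\|p_k\|^2/2$. Assertion (iii) follows from (i) and (ii). ∎

**Lemma 2.3. (double zeros are exceptional).** *Let $\delta$ be a real $C^1$ function near $(0,\bar s)\in H^2\times\mathbb R$ with $\nabla_v\delta(0,\bar s)\ne0$. There is a compact neighborhood $J$ of $\bar s$ such that the small $v$ for which $\delta(v,s)=\partial_s\delta(v,s)=0$ has a solution $s\in J$ form a nowhere dense set.*

*Proof.* Choose $d$ with $\langle\nabla_v\delta,d\rangle\ne0$ near $(0,\bar s)$. For fixed $v$, the zero set of $(r,s)\mapsto\delta(v+rd,s)$ is locally the graph of a $C^1$ function $r(s)$. The exceptional $r$ are critical values of such functions, so they form a null set. Thus the exceptional set of $v$ has empty interior. It is relatively closed because $J$ is compact. ∎

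We use three published results.

- **(F1)** If $\Psi$ is continuous on an open subset of $H$, then for a dense set of points $g$ there are $p\in H$ and $\kappa>0$ such that $\Psi(g+h)\le\Psi(g)+\langle p,h\rangle+\frac\kappa2\|h\|^2$ for all small $h$. See [3] and [5, Chapter 1, Theorem 3.1].
- **(F2)** If $\Phi\colon H\to H$ is $C^1$ and $\nabla\Phi(\bar y)$ is Fredholm of index zero, then the critical values of $\Phi$ on a sufficiently small neighborhood of $\bar y$ form a nowhere dense set [18].
- **(F3)** If $\phi\colon H\to\mathbb R$ is continuous, bounded below, and supercoercive, then for a dense set of $g\in H$ all minimizing sequences of $\phi-\langle g,\cdot\rangle$ converge to one point [20].

Coderivatives are understood as in [11, 16]. We compute them only where the graph is a split $C^1$ submanifold. There the normal and mixed coderivatives agree, and $x^*\in D^*F(\bar x,\bar y)(y^*)$ means that $(x^*,-y^*)$ annihilates the tangent space.

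## 3. LIPSCHITZIAN STABILITY AND CODERIVATIVES FOR MORSE PROBLEMS

This section isolates the conditions that give stability. The arguments are those of classical parametric optimization.

**Definition 3.1. (Morse problems).** A $C^2$ mapping $f\colon H\to\mathbb R^2$ defines a *Morse problem* if:

- **(M1)** For every $t$, every minimizing sequence of $\varphi(t,\cdot)$ has a norm convergent subsequence.
- **(M2)** For every $y\in S_w$ we have $\nabla b(y)\ne0$, and $A(y)$ is positive definite on $\nabla b(y)^\perp$. If $|s(y)|=1$, it is positive definite on $H$.
- **(M3)** Each $M(t)$ has at most two points, and $s$ is injective on $M(t)$.

For admissible $f$, (2.1) shows that (M1) holds if and only if every sequence with $\gamma_f(y_k)\to0$ has a convergent subsequence.

For an admissible family, the sets $\{\gamma_{f(x,\cdot)}\le1\}$ with $x$ near $\bar x$ lie in one ball, on which $|b(x,\cdot)|<R$ for some $R$. The minimizing sequences for $\pm t\ge R$ are then those for $t=\pm R$. Thus only a *compact interval* of values $t$ has to be considered.

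**Lemma 3.2. (local branches of minimizers).** *Let $f$ be an admissible family at $\bar x$, let $f(\bar x,\cdot)$ satisfy* (M1) *and* (M2)*, and let $\bar t\in\mathbb R$. Then $M(\bar x,\bar t)$ is a finite set $\{\bar y_1,\dots,\bar y_N\}$. Near $(\bar x,\bar t)$ there are Lipschitzian mappings $y_j(x,t)$ with $y_j(\bar x,\bar t)=\bar y_j$ such that the functions $\mu_j:=\varphi(x,t,y_j)$ are $C^1$ and*

$$\mu=\min_j\mu_j,\qquad M=\{y_j\mid\mu_j=\mu\},\qquad \partial_t\mu_j=s_j,\qquad\nabla_x\mu_j=\nabla_xa(x,y_j)-s_j\nabla_xb(x,y_j),$$

*where $s_j:=s(x,y_j)$. Conditions* (M1) *and* (M2) *hold for all $x$ near $\bar x$.*

*Proof.* Fix $\bar y\in M(\bar x,\bar t)$, and put $\bar s:=s(\bar x,\bar y)$ and $n:=\nabla_yb(\bar x,\bar y)$. Near $\bar y$, use as coordinates $\tau=b(x,y)$ and the projection $\xi$ of $y-\bar y$ onto $n^\perp$.

By (M2), $a$ is locally strongly convex in $\xi$. Minimization over $\xi$ therefore gives a $C^1$ mapping $Y(x,\tau)$, along which $\nabla_ya=s\nabla_yb$. The value $U(x,\tau):=a(x,Y(x,\tau))$ satisfies $\partial_\tau U=s$ and $\nabla_xU=\nabla_xa-s\nabla_xb$, so it is $C^2$.

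It remains to minimize $U(x,\tau)+|\tau-t|$ locally in $\tau$. If $|\bar s|<1$, then $b(\bar x,\bar y)=\bar t$ and the minimizer is $\tau=t$. If $|\bar s|=1$, then $\partial^2_\tau U>0$ by (M2), so the equation $\partial_\tau U=\bar s$ has a $C^1$ solution $\tau_0(x)$. The minimizer is $\max\{t,\tau_0(x)\}$ for $\bar s=-1$ and $\min\{t,\tau_0(x)\}$ for $\bar s=1$. In each case the local minimizer is unique, is Lipschitzian in $(x,t)$, and attracts local minimizing sequences. Its value has the stated derivatives.

In particular, the compact set $M(\bar x,\bar t)$ is discrete, hence finite. By (M1), $\varphi(\bar x,\bar t,\cdot)$ exceeds its infimum by a positive constant outside the neighborhoods just considered. By admissibility this persists near $(\bar x,\bar t)$, which gives the formulas for $\mu$ and $M$. Continuity and compactness in $t$ give the last assertion. ∎

**Theorem 3.3. (Lipschitzian stability of frontier and solution maps).** *Let $f$ be an admissible family at $\bar x$ such that $f(\bar x,\cdot)$ defines a Morse problem. Then the following hold on a neighborhood of $\bar x$.*

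(i) *Each $f(x,\cdot)$ defines a Morse problem.*

(ii) *The set $S_w(x)=\operatorname{cl}S(x)$ is a finite union of compact $C^1$ arcs, possibly reduced to points, and $S_w(x)\setminus S(x)$ is finite.*

(iii) *The whole frontier is attained and the domination property holds:*

$$\operatorname{cl}\big(f(x,H)+\mathbb R^2_+\big)=\mathcal F(x)+\mathbb R^2_+.$$

(iv) *The maps $S$ and $\mathcal F$ are Lipschitz continuous in the Hausdorff distance.*

*Proof.* In Lemma 3.2 we now have $N\le2$. If $N=2$, then $\partial_t(\mu_1-\mu_2)\ne0$, so $\mu_1-\mu_2$ changes sign at a single point $t=\theta(x)$, where $\theta$ is $C^1$. A finite cover of $[-R,R]$ gives (i).

The same cover represents $S_w(x)$ as a finite union of sets $y_j(x,[\alpha(x),\beta(x)])$. Here $\alpha<\beta$ are Lipschitzian, and $y_j(x,t)$ is the only point of $M(x,t)$ for $\alpha(x)<t<\beta(x)$. Such points are efficient, and each of these sets is the image of a compact interval under some $Y(x,\cdot)$. This proves (ii). It also proves (iv), since the Hausdorff distance is unchanged by taking closures.

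Let $z$ belong to the left-hand side in (iii). That set is closed and bounded below, so it has a minimal element $z'=(r+t,r-t)\le z$. Then $\mu(x,t)\le r$, and any $y\in M(x,t)$ satisfies $f(x,y)\le z'$. Thus $z'=f(x,y)\in\mathcal F(x)$. The opposite inclusion is obvious. ∎

**Theorem 3.4. (computing coderivatives in all directions).** *In the setting of Theorem 3.3, the following formulas hold for all but finitely many $\bar y\in S(\bar x)$:*

$$D^*\mathcal F\big(\bar x,f(\bar x,\bar y)\big)(z^*)=\begin{cases}\{\nabla_xf^*z^*\}&\text{if }\nabla_yf^*z^*=0,\\ \emptyset&\text{otherwise,}\end{cases}$$

$$D^*S(\bar x,\bar y)(y^*)=\{B^*p\mid p\perp\nabla_yb,\ Ap=-y^*\}.$$

*Here $z^*\in\mathbb R^2$ and $y^*\in H$ are arbitrary, $B:=\nabla_x\nabla_ya-s\nabla_x\nabla_yb\colon X\to H$, and all data are evaluated at $(\bar x,\bar y)$.*

*Proof.* Points of $S_w(\bar x)$ with $|s|=1$ are nondegenerate critical points of $f_1$ or $f_2$ in a compact set, so they are finitely many. Exclude them, together with the finitely many points of the two-point sets $M(\bar x,t)$.

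Near any remaining point, $\operatorname{gph}\mathcal F$ is the $C^1$ hypersurface $(z_1+z_2)/2=\mu\big(x,(z_1-z_2)/2\big)$. By Lemma 3.2 its normal is $(\nabla_xf^*\lambda,-\lambda)$, where $\lambda=\frac12(1-s,1+s)$ spans $\ker\nabla_yf^*$. This gives the first formula.

Likewise, $\operatorname{gph}S$ is locally $\{(x,Y(x,\tau))\}$. Its tangent space is the kernel of $(\dot x,\dot y)\mapsto P(B\dot x+A\dot y)$, where $P$ is the projection onto $\nabla_yb^\perp$. This operator maps onto $\nabla_yb^\perp$ by (M2). The annihilator of its kernel is therefore $\{(B^*p,Ap)\mid p\perp\nabla_yb\}$. ∎

The first formula is the unconstrained case of [11, (3.17)], now without restriction on $z^*$.

## 4. COMPACTNESS AND REGULARITY FROM LINEAR PERTURBATIONS

We come to the main step, in which the same linear term is subtracted from both objectives. This changes $a$ and leaves $b$ unchanged.

**Theorem 4.1. (compactness and the Fredholm property along the efficient set).** *Let $f$ be admissible and satisfy (2.3). There are arbitrarily small $g\in H$ such that $f^{(g,g)}$ satisfies* (M1) *and, at each of its weakly efficient points $\bar y$,*

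$$\nabla b(\bar y)\ne0,\qquad\inf\big\{\|A(\bar y)d\|\ \big|\ d\perp\nabla b(\bar y),\ \|d\|=1\big\}>0. \tag{4.1}$$

We first construct $g$. Choose $R$ such that $|b|\le R-1$ on all the sets $\{\gamma_{f^{(g,g)}}\le1\}$ with $\|g\|\le1$. For $L>1$ and $|t|\le R$ put

$$V(g,t):=\inf_{y\in H}\big\{a(y)-\langle g,y\rangle+L|b(y)-t|\big\}. \tag{4.2}$$

The factor $L$ keeps the multipliers in (2.2) away from the extreme values $\pm L$.

For $1\le L\le2$ and $\|g\|\le1$, all $1$-minimizers in (4.2) lie in a ball $\|y\|\le\rho$. On this ball the minimized function tends uniformly to $\varphi$ as $L\to1$ and $g\to0$. By (2.1) and Lemma 2.2(iii), we can fix $L>1$ and $r,c\in(0,1)$ such that, for $\|g\|<r$ and $|t|\le R$, all $c$-minimizers in (4.2) belong to

$$K:=\{y\mid\|y\|\le\rho,\ \|\nabla b(y)\|\ge c\}.$$

Let $y\in K$, and let $\Delta$ be the amount by which its value in (4.2) exceeds $V(g,t)$. Put $e:=\nabla b(y)/\|\nabla b(y)\|^2$ and test $V(g+h,t')$ with the point $y+(t'-t)e$. Taylor's formula gives

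$$V(g+h,t')\le V(g,t)+\Delta-\langle h,y\rangle+\langle\nabla a(y)-g,e\rangle(t'-t)+C_0\big(\|h\|^2+(t'-t)^2\big) \tag{4.3}$$

with a uniform constant $C_0$. Since $\Delta$ can be made arbitrarily small, the function

$$u(g,t):=C_0(\|g\|^2+t^2)-V(g,t)$$

is a supremum of affine functions, hence convex. Its partial Moreau envelope

$$\mathcal E(g,\zeta):=\min_{|t|\le R}\big\{u(g,t)+\tfrac12(t-\zeta)^2\big\}$$

is convex, and it is Lipschitzian in $g$ uniformly in $\zeta$.

Fix $Z>1+(1+2C_0)R+(1+\sup_K\|\nabla a\|)/c$ and apply (F1) to $\Psi(g):=\int_{-Z}^Z\mathcal E(g,\zeta)\,d\zeta$. We shall show that every point $g$ furnished by (F1) has the properties in Theorem 4.1.

Renaming $f^{(g,g)}$ as $f$, we may assume that $g=0$. This translates $u$ and changes it by an affine function of its first variable, which does not affect second differences. Thus, for small $h$,

$$D(h,\zeta):=\mathcal E(h,\zeta)+\mathcal E(-h,\zeta)-2\mathcal E(0,\zeta)\ge0,\qquad\int_{-Z}^ZD(h,\zeta)\,d\zeta\le\kappa\|h\|^2. \tag{4.4}$$

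For $y\in K$ and $|t|\le R$ define

$$\Delta(t,y):=a(y)+L|b(y)-t|-V(0,t),\qquad\sigma(t,y):=2C_0t-s(y),\qquad\zeta(t,y):=t+\sigma(t,y).$$

Note that $|\zeta(t,y)|<Z-1$. We call $y$ a *minimizer at* $t$ if $\Delta(t,y)=0$. Inequality (4.3) now reads

$$u(h,t')\ge u(0,t)-\Delta+\langle h,y\rangle+\sigma(t'-t).$$

Insert this into $\mathcal E(h,\zeta')$, minimize over $t'\in\mathbb R$, and use $\mathcal E(0,\zeta')\le u(0,t)+\frac12(t-\zeta')^2$. The result is

$$\mathcal E(h,\zeta')-\mathcal E(0,\zeta')\ge\langle h,y\rangle-\Delta-\tfrac12(\zeta'-\zeta)^2. \tag{4.5}$$

The same derivation applies to *convex combinations* of triples $(y,\Delta,\zeta)$ that belong to the same $t$.

**Lemma 4.2. (Hölder estimate for almost minimizers).** *Let $\varepsilon>0$ be small and $y,y'\in K$. If $\Delta(t,y),\Delta(t',y')\le\varepsilon^2$ and $|\zeta(t,y)-\zeta(t',y')|\le\varepsilon$, then*

$$\|y-y'\|\le(\kappa+5)\sqrt\varepsilon.$$

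*Proof.* Apply (4.5) to $(h,y)$ and to $(-h,y')$. This gives $D(h,\cdot)\ge\langle h,y-y'\rangle-5\varepsilon^2$ on the interval $[\zeta(t,y),\zeta(t,y)+\varepsilon]$. By (4.4),

$$\varepsilon\big(\langle h,y-y'\rangle-5\varepsilon^2\big)\le\kappa\|h\|^2.$$

Take $h$ of norm $\varepsilon^{3/2}$ in the direction of $y-y'$. ∎

*Proof of Theorem 4.1.* **Step 1: compactness.** Suppose that $\Delta(t_k,y_k)\to0$. Along a subsequence the numbers $\zeta(t_k,y_k)$ converge, and then $(y_k)$ is Cauchy by Lemma 4.2. Since $V(0,\cdot)\ge\mu$, we have $\Delta(b(y),y)\le\gamma_f(y)$ whenever the latter is small. This proves (M1) and the inclusion $S_w\subset K$.

It also follows that minimizers exist at every $t$. Their slopes $\sigma$ belong to the subdifferential $[\sigma_-(t),\sigma_+(t)]$ of $u(0,\cdot)$. For $|t|<R$, both endpoints are slopes of minimizers at $t$: take limits of minimizers at $t_k\uparrow t$ and at $t_k\downarrow t$.

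Now fix $\bar y\in S_w$, which is a minimizer at $\bar t:=b(\bar y)$. Write $n:=\nabla b(\bar y)$, $\bar s:=s(\bar y)$, $A:=A(\bar y)$, and $\bar\zeta:=\zeta(\bar t,\bar y)$. Let $d\perp n$ be a unit vector and let $\varepsilon>0$ satisfy

$$\|Ad\|\le\varepsilon\le\varepsilon_0. \tag{4.6}$$

The small number $\varepsilon_0$ and all constants below are independent of $d$ and $\varepsilon$.

**Step 2: a nearby minimizer of large weight.** Put $\zeta:=\bar\zeta+\varepsilon$, and let $t$ attain the minimum defining $\mathcal E(0,\zeta)$. The proximal mapping is nondecreasing and nonexpansive, and it sends $\bar\zeta$ to $\bar t$. Hence $0\le t-\bar t\le\varepsilon$ and $\zeta-t\in[\sigma_-(t),\sigma_+(t)]$.

Choose minimizers $y_\pm$ at $t$ with slopes $\sigma_\pm(t)$, except that $y_-:=\bar y$ if $t=\bar t$. Their parameters $\zeta_\pm:=\zeta(t,y_\pm)$ satisfy $\bar\zeta\le\zeta_-\le\zeta\le\zeta_+$. Relabel the points as $y_1,y_2$, with $\zeta_1$ the parameter nearer to $\zeta$. Then

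$$\zeta=\theta\zeta_1+(1-\theta)\zeta_2\ \text{ with }\ \tfrac12\le\theta\le1,\qquad|\zeta_1-\bar\zeta|\le2\varepsilon.$$

Lemma 4.2 gives $\|y_1-\bar y\|=O(\sqrt\varepsilon)$, and the definition of $\zeta_1$ gives $s_1:=s(y_1)=\bar s+O(\varepsilon)$. In particular $|s_1|<L$. This forces $b(y_1)=t$, because otherwise $\nabla a(y_1)=\pm L\nabla b(y_1)$. Thus $y_1$ minimizes $a$ on $\{b=t\}$, and $\nabla a(y_1)=s_1\nabla b(y_1)$.

**Step 3: this minimizer is flat in the direction $d$.** Let $\chi(\tau,\xi)$, $\xi\in n^\perp$, be the $C^4$ chart near $\bar y$ defined by $\chi\in\bar y+\xi+\mathbb Rn$ and $b(\chi)=\tau$. Put $\psi:=a\circ\chi$ and write $y_1=\chi(t,\xi_1)$, so that $\|\xi_1\|=O(\sqrt\varepsilon)$.

The function $\omega(\xi):=\psi(\bar t,\xi)-\psi(\bar t,0)$ is nonnegative. Since $\psi(t,\xi_1)\le\psi(t,0)$,

$$\begin{aligned}\omega(\xi_1)&\le\big[\psi(\bar t,\xi_1)-\psi(t,\xi_1)\big]+\big[\psi(t,0)-\psi(\bar t,0)\big]\\&=(\bar s-s_1)(t-\bar t)+O(\varepsilon^2)=O(\varepsilon^2).\end{aligned}$$

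Expand $\omega=q_2+q_3+O(\|\xi\|^4)$, where $q_2(\xi)=\frac12\langle A\xi,\xi\rangle\ge0$ and $q_3$ is a cubic form. The inequalities $\omega(\pm2\xi)\ge0$ give $|q_3|\le q_2/2+O(\|\xi\|^4)$. Therefore

$$\tfrac12q_2(\xi)-O(\|\xi\|^4)\le\omega(\xi)\le\tfrac32q_2(\xi)+O(\|\xi\|^4).$$

The left inequality yields $q_2(\xi_1)=O(\varepsilon^2)$. For $|\beta|\le\sqrt\varepsilon$ we also have $q_2(\beta d)\le\varepsilon^2$ by (4.6). As $q_2(\xi_1+\beta d)\le2q_2(\xi_1)+2q_2(\beta d)$, the right inequality yields

$$\omega(\xi_1+\beta d)=O(\varepsilon^2),\qquad|\beta|\le\sqrt\varepsilon.$$

A function with bounded fourth derivative that is $O(\varepsilon^2)$ on $[-\sqrt\varepsilon,\sqrt\varepsilon]$ has second derivative $O(\varepsilon)$ there, as comparison with its cubic Taylor polynomial shows. Since $|t-\bar t|\le\varepsilon$, it follows that $\partial_\beta^2\psi(t,\xi_1+\beta d)=O(\varepsilon)$. The first derivative vanishes at $\beta=0$. Hence the points $y^\beta:=\chi(t,\xi_1+\beta d)$ lie in $K$ and satisfy

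$$\Delta(t,y^\beta)=O(\varepsilon\beta^2),\qquad|\beta|\le\sqrt\varepsilon. \tag{4.7}$$

Next, the vector $\nabla(a-s_1b)(y^\beta)$ vanishes at $\beta=0$, and its derivative in $\beta$ is $Ad+O(\sqrt\varepsilon)=O(\sqrt\varepsilon)$. Consequently

$$|\zeta(t,y^\beta)-\zeta_1|=|s(y^\beta)-s_1|=O(\sqrt\varepsilon\,|\beta|). \tag{4.8}$$

**Step 4: logarithmic divergence.** For small $\eta>0$, apply (4.5) with $\zeta'=\zeta$ and $h=\pm\eta d$ to the combinations $\theta y^{\pm\beta}+(1-\theta)y_2$, and add the two inequalities. Since $d\perp n$, we have $\langle d,y^\beta-y^{-\beta}\rangle=2\beta$. By (4.7) and (4.8) there is $C_1\ge1$ such that

$$D(\eta d,\bar\zeta+\varepsilon)\ge\eta\beta-C_1\varepsilon\beta^2,\qquad0\le\beta\le\sqrt\varepsilon.$$

Suppose that $\|Ad\|\le\varepsilon_1$ with $0<\varepsilon_1<\varepsilon_0$, and take $\eta:=\varepsilon_1^{3/2}$. For every $\varepsilon\in[\varepsilon_1,\varepsilon_0]$ we may choose $\beta=\eta/(2C_1\varepsilon)$. Then (4.4) gives

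$$\kappa\eta^2\ge\int_{\varepsilon_1}^{\varepsilon_0}\frac{\eta^2}{4C_1\varepsilon}\,d\varepsilon=\frac{\eta^2}{4C_1}\log\frac{\varepsilon_0}{\varepsilon_1}.$$

Hence $\|Ad\|\ge\varepsilon_0\exp(-4C_1\kappa)$ for all unit vectors $d\perp n$. This is (4.1). ∎

## 5. GENERIC STABILITY FOR TWO OBJECTIVES

A self-adjoint operator satisfying (4.1) has closed range and a kernel of dimension at most one, so it is Fredholm of index zero. Transversality arguments thus become available, and they remove the remaining degeneracies.

**Theorem 5.1. (generic Lipschitzian stability under linear perturbations).** *Let $f\colon H\to\mathbb R^2$ be admissible, and let $\mathcal Q$ be the open set of $v\in H^2$ for which $f^v$ satisfies (2.3). Then the $v$ for which $f^v$ defines a Morse problem form an open and dense subset of $\mathcal Q$. For each such $v$, the conclusions of Theorems 3.3 and 3.4 hold for every admissible family that equals $f^v$ at the reference parameter.*

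*Proof.* Conditions (M1) and (M2) imply (2.3), and openness follows from Theorem 3.3(i). To prove density we make several arbitrarily small perturbations, each time renaming the perturbed mapping as $f$. By Theorem 4.1 we may start with $f$ satisfying (M1) and (4.1). Write $v=(g+w,g-w)$, so that $a^v=a-\langle g,\cdot\rangle$ and $b^v=b-\langle w,\cdot\rangle$.

The set $S_w(f)$ is compact. By (M1) and Lemma 2.2(i), any neighborhood of it contains $\{\gamma_{f^v}\le\varepsilon\}$ for small $v$ and $\varepsilon$. In Steps 1–3 it therefore suffices to work in a small ball $N$ around one point $\bar y\in S_w(f)$. Denote the data at this point by $n$, $\bar s$, and $A$.

**Step 1: (M1) holds for all small $v$.** By (4.1), there is $c>0$ such that

$$\|\nabla(a-sb)(y)-\nabla(a-sb)(y')\|+|\langle n,y-y'\rangle|\ge c\|y-y'\|$$

for $y,y'\in N$ and $s$ near $\bar s$. Let $y_k\in N$ and $\gamma_{f^v}(y_k)\to0$. By Lemma 2.2(ii), along a subsequence $\langle n,y_k\rangle$ converges and $\nabla(a-sb)(y_k)\to g-sw$ for some $s$. Since $n\ne0$, this $s$ is near $\bar s$ when $N$ and $v$ are small. Hence the subsequence is Cauchy.

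**Step 2: the first part of (M2) holds outside a nowhere dense set.** If $A$ is positive definite on $n^\perp$, the property persists nearby. Otherwise the compression of $A$ to $n^\perp$, which is nonnegative and Fredholm, has a nontrivial kernel. So $Ad=\alpha n$ for a unit vector $d\perp n$, and $\alpha\ne0$ by (4.1). Then $\ker A\subset n^\perp$, and (4.1) shows that $A$ is invertible.

The equation $\nabla(a^v-sb^v)(y)=0$ thus has a locally unique $C^3$ solution $y(v,s)$. Put

$$\delta(v,s):=\partial_s\big[b^v(y(v,s))\big]=\big\langle[\nabla^2(a-sb)]^{-1}\nabla b^v,\nabla b^v\big\rangle,$$

with the right-hand side evaluated at $y(v,s)$. Varying $(g,w)$ in the direction $(\bar sd,d)$ leaves $y(\cdot,\bar s)$ fixed and changes $\delta$ at the rate $-2/\alpha\neq0$. Hence Lemma 2.3 applies. It remains to show that a degenerate weakly efficient point gives a double zero of $\delta$.

Let $y=y(v,s)\in S_w(f^v)\cap N$ violate the first part of (M2). The kernel argument above gives $\delta(v,s)=0$. Put $y_\theta:=y(v,s+\theta)$ and $t_\theta:=b^v(y_\theta)$, so that $t_\theta-t_0=\frac12\partial_s\delta\,\theta^2+o(\theta^2)$. The function

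$$\Lambda(\theta):=a^v(y_\theta)+(s+\theta)(t_0-t_\theta)$$

has derivative $t_0-t_\theta$. Testing $\varphi^v(t_0,\cdot)$ with the point $y_\theta+(t_0-t_\theta)\nabla b^v(y_\theta)/\|\nabla b^v(y_\theta)\|^2$ gives

$$a^v(y)\le\Lambda(\theta)+O(\theta^4)=a^v(y)-\tfrac16\partial_s\delta\,\theta^3+o(\theta^3).$$

Since $\theta$ can have either sign, $\partial_s\delta(v,s)=0$.

**Step 3: so does the second part of (M2).** There is nothing to prove if $|\bar s|<1$. Suppose that $\bar s=-1$, the other case being symmetric. Then $A=\nabla^2f_1(\bar y)$. By (F2), for $v_1$ outside a nowhere dense set, $\nabla^2f_1(y)$ is invertible at all $y\in N$ with $\nabla f_1^v(y)=0$.

If such a point is weakly efficient, then $\langle\nabla^2f_1(y)d,d\rangle\ge0$ whenever $\langle\nabla f_2^v(y),d\rangle<0$. Since $\nabla f^v_2(y)\ne0$, the inequality extends to all $d$ by symmetry and continuity. An invertible nonnegative operator is positive definite.

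**Step 4: (M3).** After a perturbation, $f$ satisfies (M1) and (M2), and Lemma 3.2 applies with $x=v$. By compactness it suffices to work near one $\bar t$. The branches satisfy

$$\partial_t\mu_j=s_j,\qquad\nabla_g\mu_j=-y_j,\qquad\nabla_w\mu_j=s_jy_j.$$

Apply Lemma 2.3 to each $\mu_j-\mu_k$ with $j\ne k$. After another perturbation, $s$ is injective on every $M(t)$. This property persists for small $v$.

Now consider three points $\bar y_1,\bar y_2,\bar y_3\in M(\bar t)$. Their multipliers are distinct, so there are nonzero $\theta_j$ with $\sum\theta_j=\sum\theta_js_j=0$. Let $t(v)$ be the local $C^1$ solution of $\mu_1=\mu_2$. The three branches can tie only at zeros of $\Phi(v):=\sum\theta_j\mu_j(v,t(v))$. At $v=0$,

$$\nabla_w\Phi+s_3\nabla_g\Phi=\sum_j\theta_j(s_j-s_3)\bar y_j=\theta_1(s_1-s_3)(\bar y_1-\bar y_2)\ne0.$$

These zeros are therefore nowhere dense near $0$, and a last perturbation gives (M3). ∎

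**Corollary 5.2. (one convex objective).** *If $f\colon H\to\mathbb R^2$ is admissible and $f_1$ is convex, then $f^v$ defines a Morse problem for an open and dense set of $v\in H^2$.*

*Proof.* Take $v_1$ as in (F3), and let $\bar y$ be the minimizer of $f_1^v$. By convexity, a bounded sequence with $\nabla f_1(y_k)\to v_1$ is minimizing, so it converges to $\bar y$. Hence $f^v$ satisfies (2.3) whenever $v_2\ne\nabla f_2(\bar y)$. Thus $\mathcal Q$ is dense. ∎

## 6. FAILURE FOR THREE OR MORE OBJECTIVES

We now show that the number two in Theorem 5.1 cannot be increased. Let $(e_k)$ be an orthonormal sequence in a Hilbert space $H_0$. Write $g_k:=\langle g,e_k\rangle$ and $r_+:=\max\{r,0\}$.

**Lemma 6.1. (convex functions with summable excess).** *For every $\varepsilon>0$ there are convex functions $0=h_1\le h_2\le\cdots$ on $H_0$, with $h_k$ depending only on $g_1,\dots,g_{k-1}$, whose limit $h$ satisfies*

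$$h(g)\le\frac{\|g\|^2}{2\varepsilon},\qquad\sum_k\big(h_k(g)+g_k-h(g)\big)_+\le\varepsilon.$$

*Proof.* Let $h_{n+1}(g)$ be the least $r\ge h_n(g)$ with $\sum_{k\le n}(h_k(g)+g_k-r)_+\le\varepsilon$. Its epigraph is convex by induction.

Fix $g$ and put $W_n(r):=\sum_{k\le n}(h_k+g_k-r)_+^2$. Then $W_n(h_n)\le W_{n-1}(h_n)+g_n^2$, and $W_n'\le-2\varepsilon$ on $(h_n,h_{n+1})$. Thus

$$W_n(h_{n+1})+2\varepsilon(h_{n+1}-h_n)\le W_{n-1}(h_n)+g_n^2.$$

Summation gives the first estimate. The second follows from the definition, since $h\ge h_{n+1}$. ∎

**Theorem 6.2. (nonattainment and discontinuity under all small linear perturbations).** *Let $m\ge3$ and $\dim H=\infty$. There is an admissible $C^\infty$ mapping $f\colon H\to\mathbb R^m$ whose differences $f_i-f_m$, $i<m$, are linearly independent linear functionals, and for which the following hold for every sufficiently small $v\in H^m$.*

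(i) *The set $f^v(H)+\mathbb R^m_+$ is not closed.*

(ii) *There are $v'$ arbitrarily close to $v$ such that $f^{v'}$ has an efficient point at distance at least $1/20$ from $S_w(f^v)$.*

The condition on the differences shows that the failure is not caused by a loss of rank.

*Proof.* **Construction.** Let $\mathbf 1:=(1,\dots,1)\in\mathbb R^m$ and $E:=\mathbf 1^\perp$. Denote by $\mathbb B$ the closed unit ball of $E$ and by $\pi$ the orthogonal projection onto $E$. Write $H=E\oplus H_0$ and $y=(\tau,\xi)$. Apply Lemma 6.1 with $\varepsilon:=(13m)^{1-m}$, and put

$$\mathcal A_n:=\big\{(p,c)\ \big|\ p\in\operatorname{span}\{e_1,\dots,e_{n-1}\},\ \|p\|\le\tfrac1{10},\ 0\le c\le1,\ \langle p,\cdot\rangle-c\le h_n\big\}.$$

Since $0\le h_n\le\|\cdot\|^2/(2\varepsilon)$, the subgradients of $h_n$ on the ball $\|g\|\le\varepsilon/20$ have norm at most $1/10$. For such $g$ there is therefore $(p^n,c^n)\in\mathcal A_n$ with

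$$\langle p^n,g\rangle-c^n=h_n(g)-\tfrac1{2n}. \tag{6.1}$$

The sets $\mathcal A_n$ increase, contain $(0,0)$, and have separable union. Choose $(p_k,c_k,\tau_k)\in\mathcal A_k\times\mathbb B$ so that every point of $\bigcup_n\mathcal A_n\times\mathbb B$ is a cluster point of this sequence. The points $\omega_k:=p_k+e_k$ are at mutual distances at least one.

Let $\beta\colon H_0\to[0,1]$ be a smooth radial function equal to $1$ for $\|\xi\|\le1/4$ and to $0$ for $\|\xi\|\ge1/3$. Define

$$a_0(y):=1+\|y\|^2,\qquad a_k(y):=c_k+\|y-(\tau_k,\omega_k)\|^2,$$

$$a:=a_0+\sum_{k\ge1}\beta(\xi-\omega_k)(a_k-a_0),\qquad f(y):=\tau+a(y)\mathbf 1.$$

The summands have separated supports, and the functions $a_k-a_0$ are affine with uniformly bounded coefficients. Hence $f$ has the required smoothness, growth, and differences.

**The perturbed problem.** Write $F:=f^v=f-T$ with $\|T\|$ small. The range of $\Lambda\tau:=\tau-T(\tau,0)$ is a hyperplane close to $E$. Its normal $\lambda$, scaled by $\langle\lambda,\mathbf 1\rangle=1$, has components at least $1/(2m)$. Then

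$$\langle\lambda,F(y)\rangle=a(y)-\langle g,\xi\rangle$$

for some $g\in H_0$ with $\|g\|\le\varepsilon/20$. Moreover, $\pi F$ is Lipschitzian with constant $2$, and $\pi\Lambda(\mathbb B)\supset\frac12\mathbb B$. Put

$$y_k:=(\tau_k,\omega_k+g/2),\qquad\ell_k:=c_k-\langle g,\omega_k\rangle-\tfrac14\|g\|^2,\qquad\ell:=-h(g)-\tfrac14\|g\|^2\le0.$$

Completing the square and using Lemma 6.1, we get

$$a_k(y)-\langle g,\xi\rangle=\ell_k+\|y-y_k\|^2,\qquad\sum_k\delta_k\le\varepsilon\ \text{ for }\ \delta_k:=(\ell-\ell_k)_+. \tag{6.2}$$

Let $w_n:=(c^n+\|g\|^2/4)\mathbf 1-T(0,p^n+g/2)$. By (6.1), the numbers $\langle\lambda,w_n\rangle$ exceed $\ell$ and tend to $\ell$. Since $T(0,e_k)\to0$, each point of $w_n+\Lambda(\mathbb B)$ is a cluster point of $(F(y_k))$.

Take a cluster point $w$ of $(w_n)$. The disc $\mathcal D:=w+\Lambda(\mathbb B)$ lies in the hyperplane $\langle\lambda,\cdot\rangle=\ell$, and each of its points is a limit of values $F(y_k)$ with $\ell_k>\ell$.

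**Proof of (i).** Suppose that $F(y)\le z\in\mathcal D$. Then $a(y)-\langle g,\xi\rangle\le\ell\le0$, whereas $a_0(y)-\langle g,\xi\rangle>0$. Hence, for some $k$,

$$\|\xi-\omega_k\|<\tfrac13,\qquad\ell_k+\|y-y_k\|^2\le\langle\lambda,F(y)\rangle\le\ell.$$

It follows that $\|y-y_k\|\le\sqrt{\delta_k}$ and $\|z-F(y)\|\le2m\delta_k$. Thus $\pi z$ lies within $3m\sqrt{\delta_k}$ of $\pi F(y_k)$. Because $m-1\ge2$,

$$\sum_k\big(3m\sqrt{\delta_k}\big)^{m-1}\le(3m)^{m-1}\varepsilon<4^{1-m}.$$

By comparison of volumes, these balls cannot cover $\pi w+\frac14\mathbb B$. So some $z\in\mathcal D$ with $\|\pi z-\pi w\|\le1/4$ lies outside $F(H)+\mathbb R^m_+$. As $z\in\operatorname{cl}F(H)$, this proves (i).

**Proof of (ii).** Keep this $z$, and consider indices $k$ with $\ell_k>\ell$ and $F(y_k)\to z$. If $\|y-y_k\|\le1/10$, then $a(y)=a_k(y)$, so $\langle\lambda,F(y)\rangle>\ell$. Also $\|\pi F(y)-\pi w\|<1/2$ for large $k$. Hence $F(y)=z'+\theta\mathbf 1$ with $z'\in\mathcal D\subset\operatorname{cl}F(H)$ and $\theta>0$, so $y$ is not weakly efficient. Therefore

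$$\operatorname{dist}(y_k,S_w(F))\ge1/10. \tag{6.3}$$

For small $\eta>0$ put $F'(y):=F(y)-\eta\xi_k\mathbf 1$ and $\Phi(y):=\max_i(F_i'(y)-z_i)$. For large $k$ we have $\Phi(y_k)<-\eta/2$. The choice of $z$ gives

$$\Phi(y)+\eta\xi_k\ge\max\{0,\ a(y)-\langle g,\xi\rangle-\ell\}.$$

Thus $\Phi(y)\le-\eta/2$ implies $\xi_k\ge1/2$ and $a(y)-\langle g+\eta e_k,\xi\rangle\le\ell\le0$. As before, $\|\xi-\omega_j\|<1/3$ for some $j$. We must have $j=k$, since otherwise $\xi_k\le\frac1{10}+\frac13<\frac12$. Now (6.2) and $\ell_k>\ell$ yield $\|y-y_k\|^2\le\eta\xi_k\le2\eta$.

The function $\Phi$ is continuous and strongly convex on the ball $\|y-y_k\|\le1/10$. It therefore has a unique global minimizer, which lies within $\sqrt{2\eta}$ of $y_k$ and is efficient for $F'$. Together with (6.3), this proves (ii). ∎

**Remark 6.3. (scope of the results).** Theorem 5.1 reaches the stability goal of [11, Remark 5.5] for generic smooth problems with two objectives, under condition (2.3) and without constraints. We do not know whether $\mathcal Q$ is dense for every admissible pair, or whether fewer than four derivatives suffice. The fourth derivative enters in Step 3 of the proof of Theorem 4.1. There it yields the bound $O(\varepsilon)$ on the curvature in the direction $d$, which is just enough for the integral in Step 4 to diverge.
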